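# A Short Convergence Proof for an Inertial Self-Adaptive Method for Split Common Null Point and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of strong convergence for Abass's inertial self-adaptive method. The setting is a solvable split common null point problem in real Hilbert spaces, with inverse strongly monotone operators and with fixed point constraints given by demimetric mappings $U_i$ for which $I-U_i$ is demiclosed at zero. The proof applies one inequality along one set of indices. It needs no preliminary bound on the iterates and none of the usual lemmas on real sequences. The published statement requires three corrections: two conditions incompatible with vanishing viscosity parameters are removed, the limit is identified as the viscosity solution, and the viscosity parameters are required to be negligible compared with the weights of the $U_i$. An example justifies each correction. The same proof covers the multi-step inertial method.

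**Keywords** Split common null point problem, demimetric mappings, viscosity approximation, inertial method, strong convergence

**MSC(2010)** 47H05, 47H09, 47J25.

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, and write $I$ for the identity mapping. Consider mappings $\Psi_i,U_i:\mathcal H_1\to\mathcal H_1$ $(1\le i\le r)$, mappings $\Delta_j:\mathcal H_2\to\mathcal H_2$ and bounded linear operators $B_j:\mathcal H_1\to\mathcal H_2$ $(1\le j\le m)$. The split common null point problem with fixed point constraints asks for an element of

$$\Gamma=\{x\in\mathcal H_1:\ \Psi_ix=0,\ \ U_ix=x,\ \ \Delta_j(B_jx)=0\ \text{ for all } i,j\}. \tag{1.1}$$

In 2012, Byrne *et al.* [8] treated the split common null point problem for maximal monotone operators by means of resolvents. Kazmi and Rizvi [10] later included a fixed point constraint and used Moudafi's viscosity method [13]. The stepsizes in both papers are restricted by an operator norm.

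In 2025, Abass [1] gave a resolvent-free method for inverse strongly monotone $\Psi_i,\Delta_j$ and demimetric $U_i$. It has the form

$$w_t=q_t+\xi_t(q_t-q_{t-1}),\qquad q_{t+1}=\beta_t\phi(w_t)+(1-\beta_t)u_t,$$

where $\phi$ is a contraction and $u_t$ is obtained from $w_t$ by three explicit steps. The extrapolation is of the type studied by Alvarez and Attouch [2], and the stepsizes are of the type used by López *et al.* [11]. The main result, [1, Theorem 3.1], asserts that $\{q_t\}$ converges in norm. Its proof first bounds the iterates, then derives two recursions for their squared distances to the limit, and finally invokes a lemma of He and Yang [9].

This is the usual pattern for such theorems. The last step can also be made with the lemmas of Xu [16] and Maingé [12], or with the lemma of Saejung and Yotkaew [14]. The closest general result known to us is the viscosity theorem of Aoyama and Kohsaka [5] for sequences of quasi-nonexpansive mappings. Short proofs for related algorithms, such as those in [3, 4], quote a general theorem of this kind and so leave the convergence argument to that theorem.

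In this paper we prove convergence directly. We consider only the indices at which the distance to the expected limit ends above a fixed level and fails to drop by a fixed multiple of $\beta_t$. At these indices a single inequality for unsquared distances, (3.5) below, bounds the iterates, forces the residuals to zero and gives a contradiction. It replaces the boundedness proof and both recursions, and a one-line induction replaces the lemma on real sequences.

Several ingredients are borrowed. Examining the indices at which a distance fails to decrease is the idea behind Maingé's lemma and its successors [9, 12, 14]. Related threshold arguments occur in Yamada and Ogura [17] and in Barros *et al.* [6, Lemma 3.1]. The description of $\Gamma$ by half-spaces follows Bauschke and Combettes [7]. The descent estimate (3.4) is the standard one for these stepsizes [1, 11], and we prove it again. Our contribution is the shorter passage from that estimate to strong convergence.

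The theorem in [1] cannot be taken literally, because its hypotheses contradict each other. We make three corrections, each justified in Section 4.

1. The conditions $\beta_t\in[a,b]\subset(0,1)$ and $\lim(1-\beta_t)\beta_t>0$ are incompatible with the condition $\beta_t\to0$. We drop the first two and keep the third.
2. The limit is the unique point $p$ with $p=P_\Gamma\phi(p)$, where $P_\Gamma$ is the metric projection. It equals the stated limit $P_\Gamma(0)$ when $\phi$ is a scalar multiple of $I$, but not for every contraction.
3. The derivation of [1, (3.12)] needs a lower bound on the weights $\alpha_{t,i}$ of the mappings $U_i$, and none is stated. We assume $\beta_t=o(\alpha_{t,i})$. This is weaker than the customary condition $\liminf_t\alpha_{t,i}>0$, and it is automatic in the setting of [1] when $r=1$.

The spaces, operators and iteration are as general as in [1], and the condition on the stepsize parameters is weaker.

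## 2. Preliminaries

In this section $\mathcal H$ is a real Hilbert space. We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence.

We use three textbook results: Banach's contraction principle, the existence of a weakly convergent subsequence of any bounded sequence in $\mathcal H$, and the projection theorem. By the last of these, the metric projection $P_\Omega$ onto a nonempty closed convex set $\Omega$ is well defined and nonexpansive, and for $p\in\Omega$,

$$p=P_\Omega v\iff\langle v-p,x-p\rangle\le0\quad\text{for all }x\in\Omega. \tag{2.1}$$

**Definition 2.1.** A mapping $A:\mathcal H\to\mathcal H$ is *$\mu$-inverse strongly monotone*, where $\mu>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2\quad\text{for all }x,y\in\mathcal H.$$

A mapping $A$ is *demiclosed at $0$* if $x_t\rightharpoonup x$ and $Ax_t\to0$ imply $Ax=0$.

**Definition 2.2** (see [1, 15]). Let $\varphi<1$. A mapping $U:\mathcal H\to\mathcal H$ that has a fixed point is *$\varphi$-demimetric* if

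$$\langle x-Ux,x-p\rangle\ge\frac{1-\varphi}{2}\|x-Ux\|^2\quad\text{whenever }x\in\mathcal H\text{ and }Up=p.$$

**Lemma 2.1.** *A $\mu$-inverse strongly monotone mapping $A$ is Lipschitz and demiclosed at $0$.*

**Proof.** The Cauchy–Schwarz inequality gives the Lipschitz constant $1/\mu$. If $x_t\rightharpoonup x$ and $Ax_t\to0$, then passing to the limit in $\langle Ax_t-Ax,x_t-x\rangle\ge\mu\|Ax_t-Ax\|^2$ gives $0\ge\mu\|Ax\|^2$. □

## 3. Main result

We first list the hypotheses and recall the algorithm.

**Assumption 1.**

- (L1) Each $B_j$ is bounded and linear, with adjoint $B_j^*$. The mapping $\phi:\mathcal H_1\to\mathcal H_1$ is Lipschitz with constant $\kappa\in[0,1)$.
- (L2) Each $U_i$ is $\varphi_i$-demimetric, and $I-U_i$ is demiclosed at $0$.
- (L3) Each $\Psi_i$ is $\lambda_i$-inverse strongly monotone, and each $\Delta_j$ is $\theta_j$-inverse strongly monotone.
- (L4) The set $\Gamma$ in (1.1) is nonempty.

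Put $\omega=4\min\{\lambda_1,\dots,\lambda_r,\theta_1,\dots,\theta_m\}$ and

$$h(x)=\frac12\sum_{i=1}^r\|\Psi_ix\|^2,\qquad s(x)=\frac12\sum_{j=1}^m\|\Delta_j(B_jx)\|^2,$$

$$\sigma(x)=\bigg[\Big(\sum_{i=1}^r\|\Psi_ix\|\Big)^2+\Big(\sum_{j=1}^m\|B_j^*\Delta_j(B_jx)\|\Big)^2\bigg]^{1/2},\qquad V_i=\frac{1-\varphi_i}{2}(I-U_i).$$

**Assumption 2.**

- (i) $\beta_t\in(0,1)$, $\beta_t\to0$ and $\sum_t\beta_t=\infty$.
- (ii) $\rho_t\in(0,\omega)$ and $\beta_t=o\big(\rho_t(\omega-\rho_t)\big)$.
- (iii) $\alpha_{t,i}\ge0$, $\sum_{i=1}^r\alpha_{t,i}\le1$, and $\beta_t=o(\alpha_{t,i})$ for each $i$.
- (iv) $\epsilon_t\ge0$ and $\epsilon_t=o(\beta_t)$.

Given (i), condition (ii) holds under the hypothesis $\inf_t\rho_t(\omega-\rho_t)>0$ of [1].

**Algorithm 3.1** (Abass [1]).

**Initialization:** Choose $\delta>3$ and $q_0,q_1\in\mathcal H_1$. For $t=1,2,\dots$ perform the following steps.

**Step 1:** Set $w_t=q_t+\xi_t(q_t-q_{t-1})$, where $|\xi_t|\le\frac{t-1}{t+\delta-1}$ and $|\xi_t|\,\|q_t-q_{t-1}\|\le\epsilon_t$.

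**Step 2:** Set $y_t=w_t-\gamma_t\sum_{i=1}^r\Psi_iw_t$, where $\gamma_t=\rho_th(w_t)/\sigma^2(w_t)$.

**Step 3:** Set $z_t=y_t-\sum_{i=1}^r\alpha_{t,i}V_iy_t$.

**Step 4:** Set $u_t=z_t-\tau_t\sum_{j=1}^mB_j^*\Delta_j(B_jz_t)$, where $\tau_t=\rho_ts(z_t)/\sigma^2(z_t)$.

**Step 5:** Set $q_{t+1}=\beta_t\phi(w_t)+(1-\beta_t)u_t$.

Here and below, a quotient by $\sigma$ or $\sigma^2$ is taken to be $0$ where $\sigma$ vanishes. We omit the stopping test, since the theorem concerns the infinite sequence.

**Theorem 3.1.** *Under Assumptions 1 and 2, there is exactly one point $p$ with $p=P_\Gamma\phi(p)$, and every sequence $\{q_t\}$ produced by Algorithm 3.1 converges to $p$ in norm. If $\phi=\nu I$ with $|\nu|<1$, then $p=P_\Gamma(0)$.*

**Proof.** *(a) The point $p$.* By (L2) and (L3), every $p\in\Gamma$ satisfies, for all $x\in\mathcal H_1$ and all $i,j$,

$$\begin{aligned}
\langle\Psi_ix,x-p\rangle&\ge\tfrac\omega4\|\Psi_ix\|^2,\\
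\langle V_ix,x-p\rangle&\ge\|V_ix\|^2,\\
\langle B_j^*\Delta_j(B_jx),x-p\rangle&\ge\tfrac\omega4\|\Delta_j(B_jx)\|^2.
\end{aligned} \tag{3.1}$$

Conversely, a point $p$ satisfying all these inequalities lies in $\Gamma$, as the choice $x=p$ shows. Each inequality is continuous and affine in $p$, so $\Gamma$ is closed and convex. From now on, $p$ is the unique fixed point of the contraction $P_\Gamma\phi$. By (2.1),

$$\langle\phi(p)-p,x-p\rangle\le0\quad\text{for all }x\in\Gamma. \tag{3.2}$$

If $\phi=\nu I$, dividing by $1-\nu$ and using (2.1) again gives $p=P_\Gamma(0)$.

*(b) Descent in Steps 2–4.* Put

$$e_t=\frac{h(w_t)}{\sigma(w_t)},\qquad f_t=\frac{s(z_t)}{\sigma(z_t)},\qquad g_t=\sum_{i=1}^r\alpha_{t,i}\|V_iy_t\|^2.$$

Then

$$\begin{aligned}
\|w_t-y_t\|^2&\le\rho_t^2e_t^2,&\qquad 2\langle w_t-y_t,w_t-p\rangle&\ge\omega\rho_te_t^2,\\
\|y_t-z_t\|^2&\le g_t,& 2\langle y_t-z_t,y_t-p\rangle&\ge2g_t,\\
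\|z_t-u_t\|^2&\le\rho_t^2f_t^2,& 2\langle z_t-u_t,z_t-p\rangle&\ge\omega\rho_tf_t^2.
\end{aligned} \tag{3.3}$$

The left column follows from the definition of $\sigma$ and the convexity of $\|\cdot\|^2$. The right column follows from (3.1), since $\gamma_th(w_t)=\rho_te_t^2$ and $\tau_ts(z_t)=\rho_tf_t^2$. Apply the identity $2\langle x-x',x-p\rangle-\|x-x'\|^2=\|x-p\|^2-\|x'-p\|^2$ to each row and add. This shows that $d_t:=\|w_t-p\|-\|u_t-p\|$ is nonnegative and that

$$\rho_t(\omega-\rho_t)(e_t^2+f_t^2)+g_t\le\|w_t-p\|^2-\|u_t-p\|^2\le2\|w_t-p\|\,d_t. \tag{3.4}$$

*(c) The main inequality.* Let $a_t=\|q_t-p\|$. Suppose, for a contradiction, that for some $\eta>0$ we have $a_t>\eta$ for infinitely many $t$. Put $c=(1-\kappa)\eta/2$ and

$$N=\big\{t\ge1:\ a_{t+1}>\max\{\eta,\ a_t-c\beta_t\}\big\}.$$

The set $N$ is infinite. Indeed, if it contained no $t\ge T$, induction would give $a_{t+1}\le\max\{\eta,\ a_T-c\sum_{k=T}^t\beta_k\}$ for all $t\ge T$, and this maximum equals $\eta$ for large $t$.

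For $t\in N$, take the inner product of

$$q_{t+1}-p=\beta_t\big(\phi(w_t)-\phi(p)\big)+(1-\beta_t)(u_t-p)+\beta_t\big(\phi(p)-p\big)$$

with the unit vector $n_t=(q_{t+1}-p)/a_{t+1}$. We obtain

$$a_{t+1}\le\kappa\beta_t\|w_t-p\|+(1-\beta_t)\big(\|w_t-p\|-d_t\big)+\beta_t\langle\phi(p)-p,n_t\rangle.$$

Since $\|w_t-q_t\|\le\epsilon_t$, we also have $a_{t+1}>a_t-c\beta_t\ge\|w_t-p\|-\epsilon_t-c\beta_t$. Comparing the two bounds and dividing by $\beta_t$ gives

$$(1-\kappa)\|w_t-p\|+\frac{1-\beta_t}{\beta_t}\,d_t\ \le\ c+\frac{\epsilon_t}{\beta_t}+\langle\phi(p)-p,n_t\rangle\qquad(t\in N). \tag{3.5}$$

*(d) Passage to the limit.* All bounds and limits below are taken along $N$. The right side of (3.5) is bounded, and both terms on the left are nonnegative. Hence $\{w_t\}$ is bounded and $d_t=O(\beta_t)$. By (3.4) and Assumption 2(ii)–(iii),

$$e_t\to0,\qquad f_t\to0,\qquad V_iy_t\to0\quad(1\le i\le r).$$

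The left column of (3.3) now shows that $w_t-y_t$, $y_t-z_t$ and $z_t-u_t$ tend to $0$. So does $q_{t+1}-u_t=\beta_t(\phi(w_t)-u_t)$. After replacing $N$ by an infinite subset, we may therefore assume that $w_t$, $y_t$, $z_t$ and $q_{t+1}$ converge weakly to the same point $x^*$. Then also $B_jz_t\rightharpoonup B_jx^*$.

By (3.1), $h$ and $s$ vanish wherever $\sigma$ does. By Lemma 2.1, $\sigma$ is bounded on bounded sets. Thus $h(w_t)=e_t\sigma(w_t)\to0$ and $s(z_t)=f_t\sigma(z_t)\to0$. We now have

$$\Psi_iw_t\to0,\qquad(I-U_i)y_t\to0,\qquad\Delta_j(B_jz_t)\to0$$

for all $i,j$, so $x^*\in\Gamma$ by Lemma 2.1 and (L2).

By (3.2), $\langle\phi(p)-p,q_{t+1}-p\rangle$ has a nonpositive limit. As $a_{t+1}>\eta$, it follows that $\limsup\langle\phi(p)-p,n_t\rangle\le0$. Moreover $\liminf\|w_t-p\|\ge\eta$, because $w_t-q_{t+1}\to0$. Hence (3.5) yields

$$(1-\kappa)\eta\le c=\tfrac12(1-\kappa)\eta,$$

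a contradiction. Therefore $q_t\to p$. □

We turn to the multi-step method of [1].

**Algorithm 3.2** (Abass [1]). Choose $\delta>3$, an integer $\ell\ge1$ and $q_{1-\ell},\dots,q_1\in\mathcal H_1$. Use Steps 2–5 of Algorithm 3.1 with

$$w_t=q_t+\sum_{k=0}^{\ell-1}\xi_{k,t}(q_{t-k}-q_{t-k-1}),$$

where

$$\max_k|\xi_{k,t}|\le\frac{t-1}{t+\delta-1},\qquad\Big(\max_k|\xi_{k,t}|\Big)\sum_{k=0}^{\ell-1}\|q_{t-k}-q_{t-k-1}\|\le\epsilon_t.$$

**Theorem 3.2.** *Under Assumptions 1 and 2, the conclusions of Theorem 3.1 hold for Algorithm 3.2.*

**Proof.** The preceding proof uses Step 1 only through the bound $\|w_t-q_t\|\le\epsilon_t$, which holds here by the triangle inequality. □

The argument also covers the variant for quasi-nonexpansive mappings. These are the mappings $U$ that have a fixed point and satisfy $\|Ux-p\|\le\|x-p\|$ for every $x$ and every fixed point $p$.

**Corollary 3.1.** *Let Assumptions 1 and 2 hold, and let each $U_i$ be quasi-nonexpansive. Put $\alpha_{t,0}=1-\sum_{i=1}^r\alpha_{t,i}$, and suppose that $\beta_t=o(\alpha_{t,0}\alpha_{t,i})$ for $1\le i\le r$. Then Theorems 3.1 and 3.2 remain true when Step 3 is replaced by $z_t=\alpha_{t,0}y_t+\sum_{i=1}^r\alpha_{t,i}U_iy_t$.*

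**Proof.** Expanding $\|U_ix-p\|^2\le\|x-p\|^2$ shows that we may take $\varphi_i=0$. Then $y_t-z_t=2\sum_{i=1}^r\alpha_{t,i}V_iy_t$, and the middle row of (3.3) becomes

$$\|y_t-z_t\|^2\le4(1-\alpha_{t,0})g_t,\qquad2\langle y_t-z_t,y_t-p\rangle\ge4g_t.$$

Thus (3.4) holds with $4\alpha_{t,0}g_t$ in place of $g_t$. This still gives $V_iy_t\to0$ in part (d), and the rest of the proof is unchanged. □

## 4. Numerical examples

The following examples, computed exactly, justify the three corrections made in Section 1. In all of them $\mathcal H_1=\mathcal H_2=\mathbb R$, $m=1$, $B_1=I$ and $\Psi_i=\Delta_1=0$. We take $\lambda_i=\theta_1=\rho_t=1$, $\xi_t=0$ and $\epsilon_t=\beta_t/t$, so that $y_t=w_t=q_t$ and $u_t=z_t$. Each $U_i$ is either the identity or the constant mapping $1$. Both satisfy (L2) with $\varphi_i=-1$, which is the value we use.

**Example 4.1** (the condition $\beta_t\to0$ must be kept). Let $r=1$, $U_1\equiv1$, $\alpha_{t,1}=1$ and $\phi=0$. Then $\Gamma=\{1\}$ and $q_{t+1}=1-\beta_t$. The iterates converge to a solution if and only if $\beta_t\to0$.

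**Example 4.2** (the limit need not have minimum norm). Let $r=1$, $U_1=I$, $\alpha_{t,1}=1$, $\phi\equiv1$, $\beta_t=1/(t+1)$ and $q_0=q_1=1$. Assumptions 1 and 2 hold, and $q_t=1$ for all $t$. However, $\Gamma=\mathbb R$ and $P_\Gamma(0)=0$.

**Example 4.3** (the weights need a lower bound). Let $r=2$, $U_1\equiv1$, $U_2=I$ and $\phi=0$, so that $\Gamma=\{1\}$. Fix $C>0$ and put

$$\beta_t=\frac1{t+C+1},\qquad\alpha_{t,1}=\frac C{t+C},\qquad\alpha_{t,2}=1-\alpha_{t,1}.$$

The weights are positive and sum to $1$, and every hypothesis holds except $\beta_t=o(\alpha_{t,1})$. The iteration is

$$q_{t+1}=(1-\beta_t)q_t+C\beta_t(1-q_t).$$

If $q_0=q_1=C/(C+1)$, the sequence stays at this point, which is not in $\Gamma$. Here $\beta_t/\alpha_{t,1}\le1/C$. Since $C$ is arbitrary, the requirement $\beta_t/\alpha_{t,i}\to0$ cannot be replaced by any fixed positive upper bound on this ratio.

## 5. Conclusion

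Under Assumptions 1 and 2, both inertial methods of [1] converge in norm to the fixed point of $P_\Gamma\phi$. Beyond the standard descent estimate, the proof consists of choosing the index set $N$ and passing to the limit in (3.5). The inertial term enters only as a perturbation of size $o(\beta_t)$, so the number of inertial steps has no effect on the argument.
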